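# A short proof of a corrected limit theorem for functional partially linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the theorem of Lu, Du and Sun (2014) on principal component estimation in functional partially linear quantile regression. The theorem is false as printed, so it is proved in a corrected form. We assume their polynomial bounds on eigenvalue gaps and slope coefficients, with exponents $a$ and $b$, their truncation level, and nondegenerate covariates with finite fourth moments. The error is independent of the covariates, with a density that is continuous and positive at zero. The squared error of the slope estimator is then $O_p(n^{-(2b-1)/(a+2b)})$. The finite dimensional estimator is asymptotically normal under two more conditions, both tacit in the original proof. Examples show that the exponent cannot be improved and that neither condition can be deleted. Both conclusions follow from one inequality, obtained by a union bound over the sets of observations that a regression quantile can interpolate.

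**Keywords** Functional linear regression · Quantile regression · Asymptotic normality · Sample compression

## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) describe how covariates act on a chosen part of the response distribution, and they need no moments of the error. They also solve a linear program, so a fit with $d$ coefficients can be taken to pass through $d$ observations. This fact is the basis of the present paper.

For a functional covariate, Hall and Horowitz (2007) found the optimal rate of principal component estimation in mean regression, and Shin (2009) added scalar covariates. In quantile regression, Cardot et al. (2005) studied splines, and Kato (2012) obtained the optimal rate for principal components. Lu et al. (2014) considered functional and scalar covariates together. They stated a rate for the slope function and a normal limit for the scalar coefficients. Related models are treated by Tang and Cheng (2014) and Tang and Kong (2017), and a reproducing kernel estimator by Zhou et al. (2022).

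Two difficulties arise. First, the score is discontinuous and the dimension grows. Lu et al. (2014) refer here to arguments of Cardot et al. (2005) for the rate, and to arguments of He and Shi (1996) for the normal limit. Kato (2012), who also allows discretely observed curves and a range of quantile levels, uses conditional maximal inequalities. Second, the regressors are estimated, which Lu et al. handle through sharp bounds for individual eigenfunctions.

We meet the first difficulty by conditioning on the interpolated observations. The fit is then fixed and the other errors remain independent. A union bound over at most $n^d$ choices gives a single inequality, Lemma 2. One choice of weights in it yields the rate, and another yields the normal limit. For the second difficulty, a root-$n$ bound on the sample covariance operator is enough. The proof uses no chaining, covering argument or uniform quadratic expansion of the loss. It is elementary throughout when the error density is Lipschitz at zero. For a merely continuous density, one remainder is bounded by symmetrization and contraction.

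The union bound is the sample compression argument of Littlestone and Warmuth (1986). Attias et al. (2018) show that least absolute deviation regression is a compression scheme. What we add is its use, with weights depending on the fit, to obtain a rate free of logarithms and a limit law. The eigenvector identity in Lemma 1 is that of Davis and Kahan (1970). Partialling out the functional covariate follows Speckman (1988) and Shin (2009). The quantity $\sum\min(v_i^2,|v_i|)$ is used for quantile estimators by Madrid Padilla and Chatterjee (2022).

Sections 2 and 3 give the model and the estimator. Section 4 states the theorem and lists its differences from the printed version. Section 5 contains the counterexamples. All proofs are in the Appendix.

## 2 Functional partially linear quantile regression model

Fix $\tau\in(0,1)$. Let $X$ be a centred random element of $L^2[0,1]$ and $Z$ a random vector in $\mathbb R^p$. The response is

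$$Y=\langle X,\beta\rangle+Z^T\theta+\varepsilon, \tag{1}$$

where $\beta\in L^2[0,1]$, $\theta\in\mathbb R^p$, and the $\tau$th quantile of $\varepsilon$ is zero. We regard $W=(X,Z)$ and $\zeta_0=(\beta,\theta)$ as elements of the Hilbert space $L^2[0,1]\times\mathbb R^p$, so that $Y=\langle W,\zeta_0\rangle+\varepsilon$.

## 3 Estimation methods

The data are $n$ independent copies $(W_i,Y_i)$ of $(W,Y)$. Put

$$K=E(X\otimes X),\qquad \hat K=\frac1n\sum_{i=1}^nX_i\otimes X_i .$$

Assume that $K$ is positive definite. Let $(\lambda_j,\phi_j)$ and $(\hat\lambda_j,\hat\phi_j)$ be the eigenvalues, in decreasing order, and orthonormal eigenfunctions of $K$ and $\hat K$. Write $\gamma_j=\langle\beta,\phi_j\rangle$.

Let $\hat\Pi$ be the orthogonal projection onto the span of $\hat\phi_1,\dots,\hat\phi_m$, and set $\hat Q=I-\hat\Pi$. The estimator $\hat\zeta=(\hat\beta,\hat\theta)$ is any measurable minimizer of

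$$\sum_{i=1}^n\rho_\tau(Y_i-\langle W_i,\zeta\rangle)\quad\text{over}\quad \zeta\in S=\operatorname{range}(\hat\Pi)\times\mathbb R^p. \tag{2}$$

Here $\rho_\tau(s)=s\psi_\tau(s)$ and $\psi_\tau(s)=\tau-I(s<0)$. This is the estimator of Lu et al. (2014). We abbreviate $\psi_i=\psi_\tau(\varepsilon_i)$.

## 4 Large sample properties

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may differ between occurrences.

- **C1:** $E\|X\|^4<\infty$.
- **C2:** For all $j$, $\lambda_j-\lambda_{j+1}\ge cj^{-a-1}$ and $|\gamma_j|\le Cj^{-b}$, where $a>1$ and $b>a/2+1$.
- **C3:** $m\asymp n^{1/(a+2b)}$.
- **C4:** $E\|Z\|^4<\infty$.
- **C5:** $Z_l=\eta_l+\langle X,g_l\rangle$ with $g_l\in L^2[0,1]$ and $E(\eta_lX)=0$ for $l=1,\dots,p$. The matrix $\Sigma=E(\eta\eta^T)$ is positive definite.

These are the conditions of Lu et al. (2014), without their fourth moment bound on the individual scores and their requirement $E\eta=0$. The relation $E(\eta_lX)=0$ is implicit there: without it, $g_l$ is arbitrary and $\Sigma$ is not determined. They state no condition on the error density, although $f(0)$ appears in their limit. We use the classical one.

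- **C6:** $\varepsilon$ is independent of $W$. Its distribution function $F$ satisfies $F(0)=\tau$ and has a density $f$ that is continuous and positive at $0$.

Two more conditions are needed for the normal limit only.

- **C7:** Either $|\langle g_l,\phi_j\rangle|\le Cj^{-b}$ for all $j,l$, or $\lambda_j\le Cj^{-a}$ for all $j$.
- **C8:** Either $E(\eta\mid X)=0$, or $|f(s)-f(0)|\le C|s|$ near $0$.

The first alternative of each is used tacitly in the proof of Lemma 1 of Lu et al. (2014). That proof bounds the tail of $g_l$ by $\sum_{j>m}j^{-2b}$, and its equations (9) and (10) treat $\eta$ as centred given the curves. The second alternatives are customary; compare conditions (A3) and (A5) of Kato (2012).

**Theorem 1** *Let $\delta_n^2=n^{-(2b-1)/(a+2b)}$.*

*(i) Under C1–C6,*

$$\|\hat\beta-\beta\|^2=O_p(\delta_n^2). \tag{3}$$

*(ii) Under C1–C8,*

$$\sqrt n(\hat\theta-\theta)=\frac{\Sigma^{-1}}{f(0)\sqrt n}\sum_{i=1}^n\eta_i\psi_i+o_p(1)\ \xrightarrow{d}\ N\!\left(0,\frac{\tau(1-\tau)}{f^2(0)}\Sigma^{-1}\right). \tag{4}$$

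*Remark 1* Lu et al. (2014) print $2b+1$ in place of $2b-1$. That rate is false by Example 1 below. The exponent in (3) is the one they compute for the truncation error, and it is the minimax exponent of Hall and Horowitz (2007) and Kato (2012). The limit law in (4) is exactly the one in their theorem.

## 5 Counterexamples

The first example shows that (3) is exact.

*Example 1* Assume C1–C6 and $|\gamma_j|\asymp j^{-b}$. Then $\|\hat\beta-\beta\|\ge c\delta_n$ with probability tending to one.

The other two share a design. Take $p=1$ and $\tau=1/2$. Let $A$ be uniform on $\{0,1\}$, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of $A$. Set

$$X=A\sum_j j^{-1}\sigma_j\phi_j,\qquad \eta=2A-1,\qquad \gamma_j=j^{-8},\qquad a=12,\qquad b=8 .$$

Then $\lambda_j=j^{-2}/2$, $E\eta=0$ and $E\langle X,\phi_j\rangle^4=2\lambda_j^2$. With $m$ as in C3, all the printed conditions of Lu et al. hold. The error is independent of the covariates, and $\hat\zeta$ is taken to be an extreme point of the set of minimizers.

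*Example 2* Let $g=\sum_jj^{-1}\phi_j$ and let $\varepsilon$ be standard normal. Every condition except C7 holds, and $\sqrt n|\hat\theta-\theta|\to\infty$ in probability.

*Example 3* Let $g=0$ and $F(s)=\frac12+s+|s|^{3/2}$ near $0$. Every condition except C8 holds, and $\sqrt n|\hat\theta-\theta|\to\infty$ in probability.

## Appendix

Put $G=F-\tau$. Condition C2 gives $\lambda_j\ge\lambda_j-\lambda_{2j}\ge cj^{-a}$. Since $n\asymp m^{a+2b}$, $b>a/2+1$ and $a+2b>4$, we have

$$\delta_n\asymp m^{1/2-b},\qquad n^{-1/2}=o(m^{-a}),\qquad m\log n=o(n^{1/4}),\qquad \delta_n\log n=o(n^{-1/4}). \tag{5}$$

Finite fourth moments give $\max_i\|W_i\|=o_p(n^{1/4})$ and $\sum_i\|W_i\|^3=O_p(n)$.

**Lemma 1** *Assume C1–C5. With probability tending to one, for all $\zeta\in S$ and $h\in L^2[0,1]$,*

$$\sum_i\langle W_i,\zeta\rangle^2\ge cn\lambda_m\|\zeta\|^2,\qquad \sum_i\langle X_i,\hat Qh\rangle^2\le 2n\lambda_m\|\hat Qh\|^2. \tag{6}$$

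*Moreover, $\|\hat Qh\|=O_p(\delta_n)$ for each fixed $h$ with $|\langle h,\phi_j\rangle|\le Cj^{-b}$.*

*Proof* Let $\Gamma=E(W\otimes W)$, and let $\Delta_n$ be the operator norm of $n^{-1}\sum_iW_i\otimes W_i-\Gamma$. Bounding it by the Hilbert–Schmidt norm gives $E\Delta_n^2\le E\|W\|^4/n$. Hence $\Delta_n=O_p(n^{-1/2})=o_p(m^{-a})$. Also $\|\hat K-K\|\le\Delta_n$, so $|\hat\lambda_j-\lambda_j|\le\Delta_n$ for all $j$ by Weyl's inequality. Thus $\hat\lambda_{m+1}\le2\lambda_m$ with probability tending to one, which gives the second bound in (6).

For $\zeta=(u,w)\in S$, condition C5 gives $\langle\zeta,\Gamma\zeta\rangle\ge w^T\Sigma w\ge c\|w\|^2$. Therefore

$$(\lambda_m-2\Delta_n)\|u\|^2\le\langle u,Ku\rangle\le2\langle\zeta,\Gamma\zeta\rangle+2\|w\|^2E\|Z\|^2\le C\langle\zeta,\Gamma\zeta\rangle .$$

So $\langle\zeta,\Gamma\zeta\rangle\ge c\lambda_m\|\zeta\|^2$ with probability tending to one. The sample version differs by at most $\Delta_n\|\zeta\|^2$, and the first bound follows.

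Since $\hat Q$ commutes with $\hat K$, we have $\lambda_j\hat Q\phi_j=\hat K\hat Q\phi_j+\hat Q(K-\hat K)\phi_j$. Taking norms,

$$(\lambda_j-\hat\lambda_{m+1})\|\hat Q\phi_j\|\le\Delta_n. \tag{7}$$

With probability tending to one, $\lambda_j-\hat\lambda_{m+1}\ge\lambda_j-\lambda_{2j}-\Delta_n\ge cj^{-a}$ for all $j\le m/2$. Split $h=h_1+h_2$, where $h_1$ contains the coordinates $j\le m/2$. Then $\|h_2\|=O(\delta_n)$. Because $a-b<a/2-1$,

$$\|\hat Qh_1\|\le C\Delta_n\sum_{j\le m/2}j^{a-b}=O_p(n^{-1/2}m^{a/2})=o_p(\delta_n). \tag{8}$$

This proves the last claim. □

**Lemma 2** *Let $n\ge3$. Fix a subspace $V\subset\mathbb R^n$ of dimension $d\ge1$, a vector $\mu\in\mathbb R^n$, and a measurable map $x(\cdot):V\to V\cap[-1,1]^n$. Let $Y_i=\mu_i+\varepsilon_i$, where the $\varepsilon_i$ are independent with continuous distribution function $F$ and $F(0)=\tau$.*

*The minimizers of $\sum_i\rho_\tau(Y_i-y_i)$ over $y\in V$ form a polytope. With probability at least $1-1/n$, every extreme point $\hat y$ of this polytope satisfies*

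$$\sum_ix_i\{G(t_i)-\psi_i\}\le\sum_ix_i^2|G(t_i)|+5d\log n, \tag{9}$$

*where $t=\hat y-\mu$ and $x=x(\hat y)$.*

*Proof* Call a set $H$ of $d$ indices a *basis* if restriction to $H$ maps $V$ bijectively onto $\mathbb R^H$. For a basis $H$, let $y^H$ be the element of $V$ that agrees with $Y$ on $H$. It depends only on $(\varepsilon_i)_{i\in H}$. By independence and continuity, almost surely $y_i^H\ne Y_i$ for all bases $H$ and all $i\notin H$.

The objective is convex and coercive, so its minimizers form a nonempty compact convex set. Let $\hat y$ be an extreme point. Suppose that a nonzero $v\in V$ vanished on $\{i:\hat y_i=Y_i\}$. The objective would then be affine, and hence constant, on a short segment through $\hat y$ in direction $v$. This contradicts extremality. So that index set contains a basis $H$, and $\hat y=y^H$. In particular, there are finitely many extreme points.

Put

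$$D_i=\psi_i-\psi_\tau(\varepsilon_i-t_i)=I(\varepsilon_i<t_i)-I(\varepsilon_i<0).$$

The one-sided derivative of the objective at $\hat y$ in direction $-x$ is nonnegative. It equals $\sum_{i\notin H}x_i\psi_\tau(\varepsilon_i-t_i)+\sum_{i\in H}\rho_\tau(x_i)$. Hence

$$\sum_{i\notin H}x_i(D_i-\psi_i)\le d. \tag{10}$$

Now fix any basis $H$, define $t$, $x$ and $D_i$ from $y^H$, and condition on $(\varepsilon_i)_{i\in H}$. Then $t$ and $x$ are fixed. The $D_i$ with $i\notin H$ are independent, with $ED_i=G(t_i)$ and $ED_i^2=|G(t_i)|$. Since $e^s\le1+s+s^2$ for $|s|\le1$,

$$Ee^{-x_iD_i}\le\exp\{-x_iG(t_i)+x_i^2|G(t_i)|\}.$$

Consequently $Ee^{T_H}\le1$, where

$$T_H=\sum_{i\notin H}\{x_iG(t_i)-x_iD_i-x_i^2|G(t_i)|\}.$$

There are at most $n^d$ bases. By Markov's inequality, $\max_HT_H\le(d+1)\log n$ with probability at least $1-1/n$. Add (10) to this bound and restore the terms with $i\in H$, each of which is at most $2$. The result is (9), because $(d+1)\log n+3d\le5d\log n$. □

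**Proof of Theorem 1** Work on the event (6). We apply Lemma 2 conditionally on the covariates, with

$$V=\{(\langle W_i,\zeta\rangle)_{i\le n}:\zeta\in S\},\qquad \mu_i=\langle W_i,\zeta_0\rangle .$$

By (6), $S$ is mapped bijectively onto $V$, so $d=m+p$. Also $t_i=\langle W_i,\hat\zeta-\zeta_0\rangle$.

Both $\|\hat\zeta-\zeta_0\|$ and the norm of the remainder in (4) are convex functions of $\hat\zeta$. Their maxima over the set of minimizers are attained at extreme points, so we may assume that $\hat\zeta$ is extreme.

*Step 1: the rate.* By C6, $G(s)$ has the sign of $s$ and

$$c\min(|s|,1)\le|G(s)|\le C|s|. \tag{11}$$

It follows that, for all real $v$ and $r$,

$$vG(v-r)-\tfrac12|vG(v-r)|\ge c|v|\min(|v|,1)-C|vr|. \tag{12}$$

Indeed, if $|v|\ge2|r|$, then $v-r$ has the sign of $v$ and modulus at least $|v|/2$. Otherwise both $|vG(v-r)|$ and $v^2$ are at most $C|vr|$.

Define

$$\zeta_*=(\hat\Pi\beta,\theta),\qquad v_i=\langle W_i,\hat\zeta-\zeta_*\rangle,\qquad r_i=\langle X_i,\hat Q\beta\rangle .$$

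Then $v\in V$ and $t=v-r$. Given the covariates, $v$ is a function of the fitted vector. So we may take $x=v/(2\|v\|_\infty)$ in (9), with $x=0$ if $v=0$. Multiply by $2\|v\|_\infty$ and use $x_i^2\le|x_i|/2$ and (12). This gives

$$c\sum_i|v_i|\min(|v_i|,1)\le\|v\|\,(\|P_V\psi\|+C\|r\|)+10\|v\|_\infty d\log n,$$

where $P_V$ is the orthogonal projection onto $V$ and $\psi=(\psi_i)_{i\le n}$.

Let $\kappa=\max\{\|y\|_\infty:y\in V,\ \|y\|=1\}$. Since $\|v\|_\infty\le\kappa\|v\|$, the sum on the left is at least $\|v\|\min(\|v\|,1/\kappa)$. Therefore

$$c\min(\|v\|,1/\kappa)\le\|P_V\psi\|+C\|r\|+10\kappa d\log n. \tag{13}$$

Put $\omega_n=\sqrt{n\lambda_m}\,\delta_n$. Then $d\le C\omega_n^2$, since $\lambda_m\ge cm^{-a}$. The three terms on the right of (13) are bounded as follows.

- The conditional mean of $\|P_V\psi\|^2$ is $\tau(1-\tau)d$, so $\|P_V\psi\|=O_p(\omega_n)$.
- Lemma 1 gives $\|r\|=O_p(\omega_n)$.
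- By (6), $\kappa\le C\max_i\|W_i\|/\sqrt{n\lambda_m}$. Hence $\kappa\omega_n\log n=o_p(1)$ by (5), and $\kappa d\log n=o_p(\omega_n)$.

The right side of (13) is thus $O_p(\omega_n)$, whereas $1/(\kappa\omega_n)\to\infty$ in probability. So $\|v\|=O_p(\omega_n)$, and (6) gives $\|\hat\zeta-\zeta_*\|=O_p(\delta_n)$. Since $\|\zeta_*-\zeta_0\|=\|\hat Q\beta\|=O_p(\delta_n)$, we obtain

$$\|\hat\zeta-\zeta_0\|=O_p(\delta_n),\qquad\|t\|=O_p(\omega_n). \tag{14}$$

This proves (i).

*Step 2: the estimating equation.* Define $e_i,z_i\in\mathbb R^p$ by

$$e_{il}=\langle X_i,\hat Qg_l\rangle,\qquad z_{il}=\eta_{il}+e_{il}=Z_{il}-\langle X_i,\hat\Pi g_l\rangle .$$

Each vector $(z_{il})_{i\le n}$ lies in $V$, and $\|z_i\|+\|\eta_i\|\le C\|W_i\|$. With probability tending to one, the $2p$ constant maps $x=\pm n^{-1/4}(z_{il})_{i\le n}$ are therefore admissible in Lemma 2. By (9), (11), (14) and (5),

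$$\Big\|\sum_iz_i\{G(t_i)-\psi_i\}\Big\|\le Cn^{-1/4}\|\hat\zeta-\zeta_0\|\sum_i\|W_i\|^3+Cn^{1/4}d\log n=o_p(\sqrt n). \tag{15}$$

By (6), $\sum_i\|e_i\|^2\le Cn\lambda_m=o(n)$. A conditional variance calculation then gives $\sum_ie_i\psi_i=o_p(\sqrt n)$.

Next, put

$$w=\hat\theta-\theta,\qquad u=\hat\beta-\beta+\sum_lw_lg_l,\qquad s_i=\langle X_i,u\rangle,$$

so that $t_i=s_i+\eta_i^Tw$. By (14) and (5), $\|u\|=O_p(\delta_n)$ and $\max_i(|s_i|+|t_i|)=o_p(1)$. Continuity of $f$ at $0$ gives

$$G(t_i)-G(s_i)=\{f(0)+o_p(1)\}\,\eta_i^Tw$$

uniformly in $i$. Substitute this in (15) and apply the law of large numbers to $\eta_i\eta_i^T$. Under C1–C6 alone, we get

$$n\{f(0)\Sigma+o_p(1)\}w+\sum_ie_iG(t_i)+\sum_i\eta_iG(s_i)=\sum_i\eta_i\psi_i+o_p(\sqrt n). \tag{16}$$

*Step 3: the two remainders.* We show that both sums on the left of (16) are $o_p(\sqrt n)$.

By the Cauchy–Schwarz inequality, (6), (11) and (14),

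$$\Big|\sum_ie_{il}G(t_i)\Big|\le\|\hat Qg_l\|\,O_p(n\lambda_m\delta_n).$$

Under the first alternative of C7, Lemma 1 makes this $O_p(n\delta_n^2)$. Under the second, it is $O_p(\sqrt n\,m^{(1-a)/2})$. Both bounds are $o_p(\sqrt n)$.

For the other sum, suppose first that $f$ is Lipschitz at $0$. Then $|G(s)-f(0)s|\le Cs^2$ near $0$. By C5, $E\|\sum_i\eta_{il}X_i\|^2=O(n)$. Hence

$$\Big|\sum_i\eta_{il}G(s_i)\Big|\le f(0)\Big\|\sum_i\eta_{il}X_i\Big\|\,\|u\|+C\|u\|^2\sum_i\|W_i\|^3=O_p(\sqrt n\delta_n+n\delta_n^2)=o_p(\sqrt n).$$

Suppose instead that $E(\eta\mid X)=0$. We use two standard inequalities (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12), in which the $\sigma_i$ are independent uniform signs.

- For independent centred processes $\xi_i$, $E\sup_h|\sum_i\xi_i(h)|\le2E\sup_h|\sum_i\sigma_i\xi_i(h)|$.
- For bounded $T\subset\mathbb R^n$ and $L$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$, $E\sup_{y\in T}|\sum_i\sigma_i\varphi_i(y_i)|\le2L\,E\sup_{y\in T}|\sum_i\sigma_iy_i|$.

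As $f$ is bounded near $0$, there is an $L$-Lipschitz function $\tilde G$ on $\mathbb R$ that equals $G$ near $0$. For fixed $h$, the variable $\eta_{il}\tilde G(\langle X_i,h\rangle)$ is centred. Apply the first inequality. Then apply the second conditionally on the covariates, with $y_i=\eta_{il}\langle X_i,h\rangle$ and $\varphi_i(y)=\eta_{il}\tilde G(y/\eta_{il})$, or $\varphi_i=0$ if $\eta_{il}=0$. This yields

$$E\sup_{\|h\|\le n^{-1/4}}\Big|\sum_i\eta_{il}\tilde G(\langle X_i,h\rangle)\Big|\le4Ln^{-1/4}E\Big\|\sum_i\sigma_i\eta_{il}X_i\Big\|=O(n^{1/4}).$$

With probability tending to one, $\|u\|\le n^{-1/4}$ and $G(s_i)=\tilde G(s_i)$ for all $i$. So this sum is again $o_p(\sqrt n)$.

Equation (16) now reads

$$\{f(0)\Sigma+o_p(1)\}\sqrt n\,w=n^{-1/2}\sum_i\eta_i\psi_i+o_p(1).$$

The vectors $\eta_i\psi_i$ are independent and identically distributed, with mean zero and covariance $\tau(1-\tau)\Sigma$. The central limit theorem gives (4). □

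**Proofs for Section 5** These are not needed for Theorem 1. Let $Q_k$ be the orthogonal projection onto the closed span of $\{\phi_j:j>k\}$.

*Example 1.* Exchanging $K$ and $\hat K$ in the derivation of (7) gives $(\hat\lambda_k-\lambda_{2m+1})\|Q_{2m}\hat\phi_k\|\le\Delta_n$. With probability tending to one, the first factor is at least $cm^{-a}$ for all $k\le m$. So $\|Q_{2m}\hat\Pi\|=O_p(m^{a+1/2}n^{-1/2})=o_p(1)$.

Split $\beta=\beta_1+\beta_2$ as in Lemma 1. Since $\hat Q\hat\beta=0$, the bound (8) gives

$$\|\hat\beta-\beta\|\ge\|\hat Q\beta\|\ge\|Q_{2m}\hat Q\beta_2\|-o_p(\delta_n)=\|Q_{2m}\beta\|-o_p(\delta_n).$$

Finally, $\|Q_{2m}\beta\|\asymp\delta_n$.

*Examples 2 and 3.* Here $n\asymp m^{28}$, $\delta_n\asymp m^{-15/2}$, $\Delta_n=O_p(m^{-14})$ and $\lambda_m-\lambda_{m+1}\asymp m^{-3}$. Both $\hat\Pi$ and $I-Q_m$ have rank $m$, so (7) gives

$$\|\hat Q-Q_m\|_{HS}^2=2\sum_{j\le m}\|\hat Q\phi_j\|^2=O_p(m^{-21}). \tag{17}$$

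In Example 2, the sum $\sum_i\eta_iG(s_i)$ is $o_p(\sqrt n)$ by Step 3. A Taylor expansion of $G$, together with $\hat Q\hat K\hat\beta=0$, gives

$$\sum_ie_iG(t_i)=f(0)\sum_ie_it_i+O_p(n\delta_n^2)=O_p(n)\,w-nf(0)\langle g,\hat K\hat Q\beta\rangle+o_p(\sqrt n).$$

By (17), $\langle g,\hat K\hat Q\beta\rangle=\frac12\sum_{j>m}j^{-11}+O_p(m^{-21/2})$, which has exact order $m^{-10}$. Since $nm^{-10}\asymp\sqrt n\,m^4$, equation (16) forces $\sqrt n|w|\to\infty$ in probability.

In Example 3, $e_i=0$ and $u=\hat\beta-\beta$. Also $s_i=0$ unless $\eta_i=1$. Thus

$$\sum_i\eta_iG(s_i)=\sum_i|s_i|^{3/2}+O_p(\sqrt n\delta_n).$$

By (17),

$$\frac1n\sum_is_i^2\ge\langle\hat Q\beta,\hat K\hat Q\beta\rangle=\frac12\sum_{j>m}j^{-18}+O_p(m^{-18}),$$

which has exact order $m^{-17}$. As $X$ is bounded, $\max_i|s_i|=O_p(m^{-15/2})$. Therefore

$$\sum_i|s_i|^{3/2}\ge\frac{\sum_is_i^2}{\max_i|s_i|^{1/2}}$$

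is at least of order $nm^{-53/4}\asymp\sqrt n\,m^{3/4}$ in probability. Again (16) forces $\sqrt n|w|\to\infty$ in probability. □
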